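# Exact Learning, Deterministic Hardness, and Derandomization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Harkins and Hitchcock [11] proved that every deterministic exact learning algorithm with $2^{O(n)}$ time and at most $2^{n-2}$ queries fails on some language in E. We replace the bound on queries by a bound $2^{\varepsilon n}$ on the size of the hypothesis, and let the learner query the whole language. The lower bound then becomes *equivalent* to the existence of logarithmic-seed pseudorandom generators for uniform algorithms. Its version with an auxiliary input is equivalent to $\mathrm{prBPP}=\mathrm{prP}$. Derandomization is thus characterized by hardness against deterministic algorithms, where earlier characterizations needed hardness against probabilistic ones. The same method derives $\mathrm{BPE}=\mathrm{E}$ from a polynomial-time computable sequence whose prefixes resist one deterministic compression scheme.

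## 1 Introduction

We study how far the connection between learning algorithms and lower bounds extends. Fortnow and Klivans [8] derived circuit lower bounds for $\mathrm{EXP}^{\mathrm{NP}}$ from algorithms in Angluin's model [1], in which a learner identifies a concept exactly through membership and equivalence queries. Harkins and Hitchcock brought the lower bound down to $\mathrm{E}=\mathrm{DTIME}(2^{O(n)})$ by turning the learner into a betting game [3]. Later work simplified and extended this result [15] and treated randomized learners, with lower bounds for randomized classes [21].

**Theorem 1.1.** (Harkins and Hitchcock [11]) *If the concept classes $\mathcal C_n$ are exactly learnable in deterministic time $2^{O(n)}$ with at most $2^{n-2}$ queries, then some $A\in\mathrm E$ has $A_{=n}\in\mathcal C_n$ for only finitely many $n$.*

This learner has time to read the entire truth table, and only the query bound prevents it. Suppose that we drop the query bound and ask for a short hypothesis, as in Occam's razor [2] and in circuit compression [6]. An *$\varepsilon$-Occam learner* is a deterministic $2^{O(n)}$-time algorithm that makes membership queries to a language $A$ and tries to print a circuit of size $2^{\varepsilon n}$ for $A_{=n}$. We say that $A$ *defeats* the learner if this succeeds for only finitely many $n$.

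Is every Occam learner defeated by a language in E? The betting game of [11] earns its capital on the strings that the learner leaves unqueried, and now there are none. One way to defeat all Occam learners is to have no small circuits at all, and that is a familiar hypothesis.

**Theorem 1.2.** (Impagliazzo and Wigderson [12]) *If for some $\varepsilon>0$ a language in $\mathrm E$ requires circuits of size $2^{\varepsilon n}$ at almost every length, then $\mathrm{prBPP}=\mathrm{prP}$.*

Defeating an Occam learner appears to demand much less. Small circuits may exist, and a randomized algorithm may even find them. We ask only that one deterministic algorithm miss them. Our main result is that this is enough for derandomization, and also necessary. Fix any $0<\varepsilon<1$.

**Theorem 1.3.** *Every $\varepsilon$-Occam learner is defeated by a language in $\mathrm E$ if and only if there is a logarithmic-seed pseudorandom generator for uniform probabilistic algorithms. In that case $\mathrm{BPE}=\mathrm E$, and BPP has deterministic polynomial-time simulations on average over every samplable distribution.*

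For derandomization in the worst case, we give the learner an auxiliary input $x$. The hard language may depend on $x$, at a cost in time polynomial in $|x|$.

**Theorem 1.4.** *Every $\varepsilon$-Occam learner with auxiliary input is defeated by an explicit family of languages if and only if $\mathrm{prBPP}=\mathrm{prP}$.*

Derandomization from uniform assumptions goes back to Impagliazzo and Wigderson [13]. Chen and Tell [5] obtained $\mathrm{prBPP}=\mathrm{prP}$ from hardness on almost all inputs, and Liu and Pass [18] characterized it by leakage-resilient hardness. All of these assume hardness against *probabilistic* algorithms. Goldreich and Wigderson [10] gave evidence that the adversary's coins are essential to the theory of pseudorandomness. Deterministic hardness has sufficed when it is strong enough to imply circuit lower bounds, and in the setting of logarithmic space [7,23]. To our knowledge, Theorem 1.4 is the first characterization of $\mathrm{prBPP}=\mathrm{prP}$ by hardness against deterministic algorithms.

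The closest earlier work is Korten's [16]. His Lossy Code problem asks for a string on which a given deterministic compression scheme fails. The variant with a randomized compressor captures prBPP, but an algorithm for the deterministic problem is not known to derandomize BPP. We show that derandomization does follow if the solutions at different lengths are prefixes of one sequence.

**Theorem 1.5.** *There are $\gamma>0$ and a deterministic polynomial-time compression scheme with the following property. If some polynomial-time computable sequence has only finitely many prefixes $w$ that the scheme compresses to $|w|^{1-\gamma}$ bits, then $\mathrm{BPE}=\mathrm E$. The corresponding hypothesis with an auxiliary input is equivalent to $\mathrm{prBPP}=\mathrm{prP}$.*

To see why coins have been needed, recall how a generator built from a truth table $f$ is proved secure.

(i) A circuit that distinguishes the generator from uniform is turned into a predictor for one output bit [28].

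(ii) The predictor is turned into a small circuit for $f$ [20,27].

Step (ii) can be made deterministic [22]. Step (i) fills part of the circuit's input with random bits, and Li, Pyne, and Tell [17] showed that derandomizing it is already equivalent to $\mathrm{prBPP}=\mathrm{prP}$.

We avoid this circularity by comparing the generators built from $A_{=n}$ and $A_{=n+1}$ with *each other*. The difference between their estimates is the sum of the gains of two deterministic betting strategies. Each strategy reads one generator's output for free and then bets on the other's, an order of play that betting games permit. If the estimates differ, we therefore find a small circuit at one of the two lengths. So on a language that defeats the learner, the estimates barely move as $n$ grows. Eventually $n$ is large enough for the learner to compute the true value by brute force. The estimates must converge to that value, so they were accurate from the start. The derandomization never has to visit the large lengths that guarantee its correctness.

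Section 2 contains the definitions. Section 3 gives the deterministic learning procedure for two truth tables. We derive derandomization from it in section 4 and prove the converses in section 5.

## 2 Preliminaries

Let $\Sigma=\{0,1\}$, and let $\lambda$ be the empty string. A language $A$ is identified with its characteristic sequence. Its first $N$ bits are $A\upharpoonright N$, and its truth table at length $n$ is $A_{=n}$. Thus $A\in\mathrm E$ exactly when $A\upharpoonright N$ is computable in time polynomial in $N$.

The size of a circuit counts its inputs and gates, and is at most the length of its description. A *list* is a nonempty finite multiset of strings of equal length. If $D$ is a circuit with $m$ inputs and the strings of a list $X$ have at least $m$ bits, then $D(X)$ is the average of $D$ over their $m$-bit prefixes. We write $\mu(D)=D(\Sigma^m)$.

### 2.1 Occam Learning and Compression

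**Definition 2.1.** Let $0<\varepsilon<1$. An *$\varepsilon$-Occam learner* is a deterministic oracle machine $M$ that on input $1^n$ runs in time $2^{O(n)}$ and either gives up or prints a circuit of size at most $2^{\varepsilon n}$. It *learns $A$ at length $n$* if $M^A(1^n)$ computes $A_{=n}$. The language $A$ *defeats* $M$ if this happens for only finitely many $n$.

An exact learner in Angluin's model with these time and size bounds is an Occam learner, since it can answer its own equivalence queries by reading $A_{=n}$.

**Definition 2.2.** A family of languages $\{A_x\}_{x\in\Sigma^*}$ is *explicit* if $A_x\upharpoonright N$ is computable from $x$ in time polynomial in $|x|+N$. A learner *with auxiliary input* receives $(x,1^n)$, where $|x|\le 2^n$. The family *defeats* it if there are only finitely many such pairs $(x,n)$ for which it learns $A_x$ at length $n$.

**Definition 2.3.** A *compression scheme* is a pair of deterministic polynomial-time algorithms Enc and Dec. Given $x$, it *compresses $w$ to $\ell$ bits* if $v=\mathrm{Enc}(x,w)$ satisfies $|v|\le\ell$ and $\mathrm{Dec}(x,1^{|w|},v)=w$. A family $\{A_x\}$ *resists compression to $\ell(N)$ bits* by the scheme if there are only finitely many pairs $(x,N)$ with $|x|\le N$ for which the scheme, given $x$, compresses $A_x\upharpoonright N$ to $\ell(N)$ bits. For a single language, take $x=\lambda$.

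### 2.2 Derandomization

The prefix "pr" denotes promise classes. It is standard that $\mathrm{prBPP}=\mathrm{prP}$ if and only if $\mu(D)$ can be estimated within $1/10$ in deterministic polynomial time. In that case it can be estimated within $1/r$ in time polynomial in $r$ and the size of $D$.

The next notion is a form of Goldreich's canonical derandomizers [9]. The seed is an index into the list, so its length is logarithmic.

**Definition 2.4.** A *uniform generator* is a deterministic algorithm that, given $s$, prints in time polynomial in $s$ a list $H_s$ of $s$-bit strings with the following property. For every probabilistic machine $S$ and all large $s$, the probability that $S$, given $s$ in binary, prints within $s$ steps a circuit $D$ with $|D(H_s)-\mu(D)|>1/s$ is less than $1/s$.

Let $S$ draw an instance from a polynomial-time samplable distribution and print the circuit describing a BPP algorithm's dependence on its coins. Then $H_s$ gives a deterministic polynomial-time simulation that errs with any prescribed inverse polynomial probability over the instance.

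A uniform generator also gives $\mathrm{BPE}=\mathrm E$. Take $s=2^{cn}$ for a large constant $c$, and let $S$ draw an instance uniformly from $\Sigma^n$. Every instance has probability at least $1/s$, so for large $n$ the simulation is correct on all of them.

### 2.3 List Decoding

We use Sudan's algorithm, with the root-finding method of Roth and Ruckenstein. It is deterministic when there is time to search the field.

**Theorem 2.5.** ([26,25]; see also [27]) *Let $F$ be a finite field and $T\ge4\sqrt{dM}$, where $1\le d\le M$. Given a set of at most $M$ points of $F\times F$, there are at most $2M/T$ polynomials of degree at most $d$ that pass through $T$ or more of them. They can be found deterministically in time polynomial in $M$ and $|F|$.*

## 3 Predictors and Exact Learning

A *predictor* is an index $i$ together with a circuit $P$ that takes values in $\{-1,0,1\}$ and does not depend on its $i$th input. We regard $P(x)$ as a signed stake on the bit $x_i$. The *advantage* of the predictor on a list $X$ is
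$$\bigl|\mathbb E_{x\in X}[P(x)(2x_i-1)]\bigr|.$$

Our first lemma applies the hybrid argument [28] to two explicit lists. It uses no randomness, at the price of not controlling which list is predicted.

**Lemma 3.1.** *Let $D$ have $m$ inputs and size $s$, and let $|D(X)-D(Y)|\ge\alpha>0$. From $D$, $X$, and $Y$ one can find in deterministic polynomial time a predictor of size $O(s)$ with advantage at least $\alpha/m$ on $X$ or on $Y$. If $Y=\Sigma^m$, the advantage is on $X$.*

*Proof.* Truncate all strings to $m$ bits. For $x,y\in\Sigma^m$ let
$$\Delta_i(x,y)=D(x_1\cdots x_{i-1}\,1\,y_{i+1}\cdots y_m)-D(x_1\cdots x_{i-1}\,0\,y_{i+1}\cdots y_m).$$
Change $y$ into $x$ one position at a time, from the left. Step $i$ changes the value of $D$ by $\Delta_i(x,y)(x_i-y_i)$. Therefore
$$D(x)-D(y)=\frac12\sum_{i=1}^m\Delta_i(x,y)(2x_i-1)-\frac12\sum_{i=1}^m\Delta_i(x,y)(2y_i-1).\tag{3.1}$$
The first sum is the gain of a strategy that reads $y$ and bets on $x$ from left to right. The second is the gain of one that reads $x$ and bets on $y$ from right to left.

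Average (3.1) over independent $x\in X$ and $y\in Y$. One of the $2m$ summands has expectation at least $\alpha/m$ in absolute value. If it is in the first sum, then for some $y\in Y$ the function $\Delta_i(\cdot,y)$ has that advantage on $X$. If it is in the second, then for some $x\in X$ the function $\Delta_i(x,\cdot)$ has that advantage on $Y$. We find the predictor by trying all $m(|X|+|Y|)$ candidates. The last assertion holds because every predictor has advantage $0$ on $\Sigma^m$. ∎

The next lemma combines the Nisan–Wigderson generator [20] with the code of Sudan, Trevisan, and Vadhan [27]. Deterministic reconstruction from a predictor is not new; see [22]. We include a short proof for the parameters we need.

**Lemma 3.2.** *For each $0<\varepsilon<1$ there is an integer $k\ge2$ such that, with $h(n)=2^{\lceil n/k\rceil}$, the following can be done in deterministic time $2^{O(n)}$.*

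1. *Given a truth table $f:\Sigma^n\to\Sigma$, print a list $G(f)$ of $h(n)$-bit strings.*
2. *For $n$ sufficiently large, given $f$ and a predictor of size at most $h(n)^2$ with advantage at least $h(n)^{-2}$ on $G(f)$, print a circuit of size at most $2^{\varepsilon n}$ that computes $f$.*

*Proof.* We fix $k$ at the end. Write $h=h(n)$ and $q=h^{10}=2^t$. Let $F$ be the field with $q$ elements, identified with $\mathbb F_2^t$, and let $F_0$ consist of its first $h$ elements. Embed $\Sigma^n$ in $F_0^k$ by padding each string and cutting it into $k$ pieces. Let $p:F^k\to F$ be the polynomial of degree less than $h$ in each variable that equals $f$ on $\Sigma^n$ and is $0$ on the rest of $F_0^k$. Define
$$\hat f(u,r)=\langle p(u),r\rangle\bmod 2\qquad(u\in F^k,\ r\in\mathbb F_2^t).$$
This is a function of $\ell=(k+1)t=O(n)$ bits.

Let $K=2^{k+2}$. Greedily choose words $a_1,\dots,a_h\in\{1,\dots,K\}^\ell$ such that any two agree in fewer than $t$ places. This is possible because each chosen word excludes at most $2^\ell K^{\ell-t}=K^\ell/q$ words. A seed $\sigma$ is an $\ell\times K$ array of bits, and $\sigma|a$ is the string whose $j$th bit is $\sigma_{j,a(j)}$. The list $G(f)$ contains
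$$\hat f(\sigma|a_1)\cdots\hat f(\sigma|a_h)$$
for each of the $2^{K\ell}=2^{O(n)}$ seeds.

Now let a predictor for bit $i$ be given, and put $\delta=1/(2h^2)$. By exhaustive search, fix the seed bits outside $\sigma|a_i$ so that the advantage remains at least $2\delta$. Each other output bit now depends on fewer than $t$ free bits and can be stored as a table. Substitute these tables into the predictor, and change its sign if necessary. We obtain a circuit $Q$ with values in $\{-1,0,1\}$ such that
$$\mathbb E_{u,r}\bigl[Q(u,r)(-1)^{\langle p(u),r\rangle}\bigr]\ge2\delta.$$
Let
$$\Lambda(u)=\bigl\{v\in F\;\big|\;\mathbb E_r[Q(u,r)(-1)^{\langle v,r\rangle}]\ge\delta\bigr\}.$$
Parseval's identity gives $|\Lambda(u)|\le\delta^{-2}$. Call $u$ *good* if $p(u)\in\Lambda(u)$. At least a $\delta$ fraction of $F^k$ is good.

For $\omega=(\tau,z,w)\in(F\setminus\{0\})\times F^k\times F^k$ we construct a circuit $R_\omega$, with $\omega$ and $p(z)$ wired in. On input $y\in\Sigma^n$ it considers the curve
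$$\varphi(\xi)=y+\frac{\xi}{\tau}(z-y)+\xi(\xi-\tau)w,$$
for which $\varphi(0)=y$ and $\varphi(\tau)=z$. It computes all points $(\xi,v)$ with $\xi\ne0$ and $v\in\Lambda(\varphi(\xi))$. There are at most $M=4h^{14}$ of these. It then finds the polynomials of degree at most $2kh$ through at least $T=\delta q/4=h^8/8$ of the points. For large $n$, Theorem 2.5 applies and returns at most $64h^6$ polynomials. The circuit takes the first one, $g$, that satisfies $g(\tau)=p(z)$. It accepts if $g$ exists and $g(0)=1$.

Fix $y$ and choose $\omega$ uniformly. For each $\tau$, the map from $(z,w)$ to the linear and quadratic coefficients of $\varphi$ is a bijection. Hence $\varphi$ is independent of $\tau$, and the points $\varphi(\xi)$ for $\xi\neq0$ are uniform and pairwise independent. By Chebyshev's inequality, at least $T$ of them are good, except with probability at most $4/(\delta(q-1))$. In that case $p\circ\varphi$ is among the polynomials returned.

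The returned polynomials depend only on $\varphi$. So the probability that one different from $p\circ\varphi$ agrees with it at $\tau$ is at most $64h^6\cdot2kh/(q-1)$. Both error bounds tend to $0$. For large $n$, therefore,
$$\Pr_\omega[R_\omega(y)\ne f(y)]\le1/8\qquad\text{for every }y\in\Sigma^n.\tag{3.2}$$

We select $\omega_1,\dots,\omega_{3n}$ in turn. Let $e_j(y)$ count the errors on $y$ among the first $j$ circuits selected, and let $W_j=\sum_y4^{e_j(y)}$. By (3.2), some $\omega_j$ gives $W_j\le\frac{11}{8}W_{j-1}$. We know $f$, so we find it by trying all $2^{O(n)}$ possibilities. At the end,
$$W_{3n}\le2^n(11/8)^{3n}<4^{3n/2}.$$
Every $y$ thus has fewer than $3n/2$ errors, and the majority of the selected circuits computes $f$.

For large $n$ this circuit has size at most $q^b$, where $b$ is an absolute constant that does not depend on $k$. Any $k>10b/\varepsilon$ makes $q^b\le2^{\varepsilon n}$ for large $n$. ∎

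From now on, $k$, $h$, and $G$ are those of Lemma 3.2.

**Theorem 3.3.** *There is a deterministic $2^{O(n)}$-time algorithm with the following behavior for all large $n$. It receives truth tables $f$ and $g$ on $n$ and $n'$ variables, where $n\le n'\le n+1$, and a circuit $D$ of size at most $h(n)$. Suppose that either*

*(a) $|D(G(f))-D(G(g))|\ge1/h(n)$, or*

*(b) $D$ has at most $n$ inputs and $|D(G(f))-\mu(D)|\ge1/h(n)$.*

*Then it prints a circuit of size at most $2^{\varepsilon n}$ for $f$ or a circuit of size at most $2^{\varepsilon n'}$ for $g$.*

*Proof.* Let $m\le h(n)$ be the number of inputs of $D$. Apply Lemma 3.1 with $X=G(f)$, taking $Y=G(g)$ in case (a) and $Y=\Sigma^m$ in case (b). These lists have size $2^{O(n)}$. The resulting predictor has size $O(h(n))$ and advantage at least $h(n)^{-2}\ge h(n')^{-2}$ on $G(f)$ or on $G(g)$. Apply Lemma 3.2 to the corresponding table. ∎

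This is related in spirit to Jeřábek's approximate counting in bounded arithmetic [14], where a weak pigeonhole principle keeps the estimates obtained from hard functions consistent.

## 4 Deterministic Hardness and Derandomization

For a language $A$ write $X_n=G(A_{=n})$. A circuit $D$ *exposes $A$ at $n$* if it has size at most $h(n)$ and condition (a) or (b) of Theorem 3.3 holds with $f=A_{=n}$ and $g=A_{=n+1}$.

The following lemma turns agreement into accuracy. Like the iterated win-win argument of [4], it passes through increasing lengths until brute force becomes affordable.

**Lemma 4.1.** *If $D$ has size at most $h(n)$ and exposes $A$ at no $j\ge n$, then $|D(X_n)-\mu(D)|\le2k/h(n)$.*

*Proof.* Once $j\ge n$ is at least the number of inputs of $D$, the failure of (b) gives $|D(X_j)-\mu(D)|<1/h(j)$. So $D(X_j)$ converges to $\mu(D)$. The failure of (a) then gives
$$|D(X_n)-\mu(D)|\le\sum_{j\ge n}|D(X_j)-D(X_{j+1})|\le\sum_{j\ge n}\frac1{h(j)}\le\frac{2k}{h(n)},$$
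because $h$ takes each power of two as a value at most $k$ times. ∎

Both of our learners have the same form. Let $\Gamma_n$ be a set of circuits computable in time $2^{O(n)}$ from the oracle $A$ and the auxiliary input, if there is one. At length $n$, the *learner for $\Gamma$* considers each $j\in\{n-1,n\}$ and each $D\in\Gamma_j$ that exposes $A$ at $j$. It runs the algorithm of Theorem 3.3 on $A_{=j}$, $A_{=j+1}$, and $D$. If some run produces a circuit of size at most $2^{\varepsilon n}$ for $A_{=n}$, the learner prints it.

If $n$ is large and a member of $\Gamma_n$ exposes $A$ at $n$, this learner learns $A$ at length $n$ or at length $n+1$. Hence a language that defeats the learner satisfies
$$\text{for all large }n,\text{ no member of }\Gamma_n\text{ exposes }A\text{ at }n.\tag{4.1}$$

**Theorem 4.2.** *For each $0<\varepsilon<1$ there is an $\varepsilon$-Occam learner with auxiliary input, querying only the lengths $n-1$, $n$, and $n+1$, such that if an explicit family defeats it, then $\mathrm{prBPP}=\mathrm{prP}$.*

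*Proof.* Let $\Gamma_n=\{D\}$ if the auxiliary input $x$ describes a circuit $D$ and $|x|\le h(n)$. Otherwise let $\Gamma_n$ be empty. Suppose that the explicit family $\{A_x\}$ defeats the learner for $\Gamma$. Then there is an $n_0$, independent of $x$, such that $D$ exposes $A_x$ at no $n\ge n_0$ with $h(n)\ge|x|$.

Given $x$, take the least $n\ge n_0$ with $h(n)\ge\max(|x|,20k)$, and output $D(G((A_x)_{=n}))$. Since $n=O(\log|x|)$, this takes polynomial time. By Lemma 4.1 the output is within $1/10$ of $\mu(D)$. ∎

Without an auxiliary input, the learner must find the relevant circuits itself. It draws the coins for this search from the generator at a greater length.

**Theorem 4.3.** *For each $0<\varepsilon<1$ there is an $\varepsilon$-Occam learner, making queries of length $O(n)$, such that if a language in $\mathrm E$ defeats it, then a uniform generator exists.*

*Proof.* Let $S_1,S_2,\dots$ be a standard enumeration of the probabilistic machines. For $\rho\in\Sigma^s$, let $D_{e,s,\rho}$ be the circuit that $S_e$ prints within $s$ steps on input $s$ with coins $\rho$. If it prints none, take a fixed circuit of size $1$.

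For $e\le s\le h(n)$, let $B_{e,s,n}$ be a circuit that accepts $\rho\in\Sigma^s$ exactly when $D_{e,s,\rho}$ exposes $A$ at $n$. It can be printed from $A_{=n}$ and $A_{=n+1}$ in time $2^{an}$, for an integer $a\ge1$ that does not depend on $A$. Put $C=ak$, so that its size is at most $h(Cn)=2^{an}$. Let $\Gamma_n$ consist of

1. the circuits $B_{e,s,j}$ with $j\ge1$, $Cj\le n$, and $e\le s\le h(j)$, and
2. the circuits $D_{e,s,\rho}$ with $e\le s\le h(n)$, where $\rho$ is the $s$-bit prefix of a string in $X_{Cn}$.

This set is computable in time $2^{O(n)}$ with queries of length $O(n)$.

Suppose that $A\in\mathrm E$ defeats the learner for $\Gamma$. Let $n$ be large, let $e\le s\le h(n)$, and write $B=B_{e,s,n}$. By (4.1) applied to the circuits of the second kind, $B(X_{Cn})=0$. Moreover, $B\in\Gamma_j$ for every $j\ge Cn$. So (4.1) and Lemma 4.1 give $\mu(B)\le2k/h(Cn)$, and hence
$$\Pr_\rho[D_{e,s,\rho}\text{ exposes }A\text{ at }n]\le2k\,2^{-n}.\tag{4.2}$$

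Given $s$, let $n$ be least with $h(n)\ge5ks$, and let $H_s$ be $X_n$ truncated to $s$ bits. Since $A\in\mathrm E$ and $n=O(\log s)$, this list is computable in time polynomial in $s$.

Fix $e$ and let $s$ be large. Summing (4.2) over all lengths from $n$ on, the probability that $D_{e,s,\rho}$ exposes $A$ at some $j\ge n$ is at most $4k2^{-n}\le4k/h(n)<1/s$. For every other $\rho$, Lemma 4.1 shows that $H_s$ estimates $\mu(D_{e,s,\rho})$ within $2k/h(n)<1/s$. ∎

The learners above look beyond the table that they are trying to learn. If the two tables are overlapping prefixes of one sequence, no such access is needed.

**Theorem 4.4.** *There is a constant $\gamma>0$ for which the following hold.*

1. *There is a scheme such that if an explicit family resists compression to $N^{1-\gamma}$ bits by it, then $\mathrm{prBPP}=\mathrm{prP}$.*
2. *There is a scheme such that if a language in $\mathrm E$ resists compression to $N^{1-\gamma}$ bits by it, then $\mathrm{BPE}=\mathrm E$.*

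*Proof.* Take $\varepsilon=1/2$, $\gamma=1/(3k)$, and $N_j=j^{2k}$. For a language $A$, let $f_j$ be $A\upharpoonright N_j$ padded with zeros to a truth table on $n_j=\lceil\log_2N_j\rceil$ variables. For large $j$ we have $n_j\le n_{j+1}\le n_j+1$ and $h(n_j)\ge j^2$.

For part 1, suppose that the encoder receives a prefix of length $N=N_{j+1}$ and a description $x$ of a circuit $D$, with $|x|\le j$. It runs the algorithm of Theorem 3.3 on $f_j$, $f_{j+1}$, and $D$. A circuit for either table determines the first $N_j$ bits of the prefix. If the encoder obtains one, it outputs that circuit and the remaining $N_{j+1}-N_j$ bits. The decoder evaluates the circuit and appends those bits. For large $j$ the encoding has length
$$O(N^{1/2}\log N)+O(N^{1-1/(2k)})\le N^{1-\gamma}.$$
In all other cases the encoder outputs the empty string.

If $\{A_x\}$ resists this scheme, there is a $j_0$ such that (a) and (b) both fail for the tables of $A_x$ whenever $j\ge\max(j_0,|x|)$. As in Lemma 4.1, for these $j$ we get
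$$|D(G(f_j))-\mu(D)|\le\sum_{i\ge j}i^{-2}\le2/j.\tag{4.3}$$
Taking $j=\max(j_0,|x|,20)$ estimates $\mu(D)$ within $1/10$ in polynomial time.

For part 2, the encoder tries every circuit that one of the first $j$ deterministic machines prints within $j$ steps on one of the first $j$ strings. These sets of circuits increase with $j$. So if $A\in\mathrm E$ resists the scheme, then for all large $j$ inequality (4.3) holds for every circuit in the $j$th set. For a given BPE machine there is a constant $c$ such that, for large $n$, the circuits describing its computations on inputs of length $n$ all belong to the set with $j=2^{cn}$. The list $G(f_j)$ is computable in time $2^{O(n)}$, and it decides all these inputs. ∎

## 5 Martingales and the Converse

For the converse we diagonalize against a martingale, following Lutz [19]. Its values are approximated by sampling, as with the probabilistic martingales of Regan and Sivakumar [24]. The use of derandomization to carry out the resulting search follows Goldreich [9].

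A *test* is a deterministic oracle machine $T$ that on input $(x,1^N)$, with $|x|\le N$, runs in time polynomial in $N$ and accepts with probability at most $2^{-N/4}$ over a uniformly random oracle.

**Theorem 5.1.** *Let $T$ be a test.*

1. *If $\mathrm{prBPP}=\mathrm{prP}$, there is an explicit family $\{A_x\}$ such that $T^{A_x}(x,1^N)$ rejects whenever $N\ge\max(20,|x|)$.*
2. *If a uniform generator exists, there is an $A\in\mathrm E$ such that $T^A(\lambda,1^N)$ accepts for only finitely many $N$.*

*Proof.* Define
$$d_x(w)=\sum_{N\ge\max(20,|x|)}\Pr_A\bigl[T^A(x,1^N)\text{ accepts}\;\big|\;w\text{ is a prefix of }A\bigr].$$
Then $d_x(w)=(d_x(w0)+d_x(w1))/2$ and $d_x(\lambda)\le1/4$. Each computation of $T$ makes finitely many queries. So if $T^A$ accepts for $j$ of the values of $N$ in this sum, then $d_x(w)\ge j$ for all sufficiently long prefixes $w$ of $A$.

The term with index $N$ is at most $2^{|w|-N/4}$, so the terms with $N>4(|w|+r)+20$ contribute less than $1/r$ in total. Each remaining term is the acceptance probability of a circuit that simulates $T$, answering each new query outside $w$ with a fresh random bit. This proves:

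($*$) In time polynomial in $|x|+|w|+r$ one can print circuits whose acceptance probabilities sum to within $1/r$ of $d_x(w)$.

A *greedy step* with accuracy $\eta$ estimates $d_x(w0)$ and $d_x(w1)$ within $\eta$ and appends the bit with the smaller estimate. It increases $d_x$ by at most $2\eta$.

For part 1, the hypothesis and ($*$) make greedy steps deterministic. Choose the $j$th bit of $A_x$, for $j=1,2,\dots$, by a step with accuracy $1/(10j^2)$. The family is explicit. Along $A_x$ the martingale never exceeds $1/4+\pi^2/30<1$, which proves part 1.

For part 2, write $d=d_\lambda$. For $|u|\le L$, let $\mathrm{Ext}(u,L,\rho)$ extend $u$ to length $L$ by greedy steps with accuracy $1/(2L^2)$, using the coins $\rho$ to sample the estimates. This takes time polynomial in $L$, and with probability at least $3/4$ it increases $d$ by at most $1/L$.

We choose integer constants $b$, $b'$, and $K\ge2$ below, in that order. Put $L_i=2^{K^i}$ and $u_0=\lambda$. At stage $i\ge1$ write $L=L_i$, $u=u_{i-1}$, $s=L^b$, and $s'=L^{b'}$. The *candidates* are the strings $\mathrm{Ext}(u,L,\rho)$ with $\rho\in H_s$. Estimate $d$ on each candidate by applying ($*$) with $r=L$ and averaging the circuits over $H_{s'}$. Let $u_i$ be the first candidate with the smallest estimate.

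The string $u_i$ is computed from scratch in time $O(L_i^c)$, where $c$ depends on $b$ and $b'$ but not on $K$. We take $K>c$. Then, for large $i$, the string $u_{i-1}$ can be computed within $L_i$ steps. Consequently the exponents required of $b$ and $b'$ in the next two paragraphs do not depend on $K$.

First we show that, for large $i$, some candidate $v$ has $d(v)\le d(u)+5/L$. Consider a probabilistic machine that on input $s$ computes $u$ and draws coins for a sampling estimator $\tilde d$ of $d$. Polynomially many coins ensure that, with probability at least $3/4$, we have $|\tilde d-d|\le1/L$ on all strings of length at most $L$ simultaneously. The machine prints a circuit $D$ that accepts $\rho$ exactly when
$$\tilde d(\mathrm{Ext}(u,L,\rho))\le\tilde d(u)+3/L.$$
Choose $b$ so that all this takes at most $s$ steps. If $\tilde d$ is accurate, then $\mu(D)\ge3/4$, and every accepted $\rho$ increases $d$ by at most $5/L$. By Definition 2.4, some accurate $\tilde d$ also has $D(H_s)\ge3/4-1/s>0$. This gives the required candidate.

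Next we show that, for large $i$, every candidate is estimated within $2/L$. Consider a machine that on input $s'$ computes all the candidates and their circuits from ($*$), and prints one of these circuits at random. Choose $b'$ so that this takes at most $s'$ steps, each circuit is printed with probability at least $1/s'$, and there are at most $s'/L$ circuits. By Definition 2.4, $H_{s'}$ estimates every one of them within $1/s'$. The total error for a candidate is therefore at most $2/L$.

It follows that $d(u_i)\le d(u_{i-1})+9/L_i$ for large $i$, so the values $d(u_i)$ are bounded. Let $A$ be the limit of the $u_i$. Then $T^A(\lambda,1^N)$ accepts for only finitely many $N$. Since $|u_i|=L_i$ and $L_{i+1}=L_i^K$, we have $A\in\mathrm E$. ∎

We can now state the equivalences announced in the introduction.

**Corollary 5.2.** *For each $0<\varepsilon<1$ the following are equivalent.*

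1. *Every $\varepsilon$-Occam learner is defeated by a language in $\mathrm E$.*
2. *For every $c$, a single language in $\mathrm E$ defeats all $\varepsilon$-Occam learners that run in time $O(2^{cn})$.*
3. *A uniform generator exists.*

*Proof.* Clearly 2 implies 1, and Theorem 4.3 shows that 1 implies 3. Assume 3. For $N=2^n$, let $T$ run each of the first $n$ oracle machines for $2^{(c+1)n}$ steps on input $1^n$. It accepts if one of them prints a circuit of size at most $2^{\varepsilon n}$ for $A_{=n}$. Only $2^{O(n2^{\varepsilon n})}$ truth tables have such circuits, so for large $n$ the acceptance probability is at most $2^{-N/4}$. Let $T$ reject for the finitely many smaller $n$, and whenever $N$ is not a power of two. Part 2 of Theorem 5.1 gives statement 2. ∎

**Corollary 5.3.** *For each $0<\varepsilon<1$, and $\gamma$ as in Theorem 4.4, the following are equivalent.*

1. *Every $\varepsilon$-Occam learner with auxiliary input is defeated by an explicit family.*
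2. *For every compression scheme, some explicit family resists compression to $N^{1-\gamma}$ bits by it.*
3. $\mathrm{prBPP}=\mathrm{prP}$.

*Proof.* By Theorems 4.2 and 4.4, each of 1 and 2 implies 3. Assume 3. For statement 1, apply part 1 of Theorem 5.1 to the test of Corollary 5.2, passing $x$ to the machines it simulates. For statement 2, use the test that accepts when $N$ is large and the scheme, given $x$, compresses $A\upharpoonright N$ to $N^{1-\gamma}$ bits. For each $x$, at most $2^{N^{1-\gamma}+1}$ strings of length $N$ are compressed this far, so it is a test. ∎

Corollaries 5.2 and 5.3, with Theorem 4.4, prove Theorems 1.3–1.5. They also give an unconditional dichotomy. Either a uniform generator exists, or for every $\varepsilon$ one deterministic $\varepsilon$-Occam learner learns *every* language in E at infinitely many lengths.

Finally, the link between consecutive lengths is essential to our argument. A learner whose queries have length at most $n$ can be defeated one length at a time, by solving an instance of Lossy Code at each. We have not shown that defeating such learners derandomizes BPP. Theorem 4.2 shows that it does once the learner may also query length $n+1$.
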